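# Optimal Distribution-Specific Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately, and at what cost, a weak agnostic learner can be boosted without changing the marginal distribution. An $(\alpha,\gamma)$-weak learner achieves error $1/2-\gamma$ whenever the best concept has error $\Delta\le 1/2-\alpha$. Feldman (2009) boosted such a learner to error $\Delta+\alpha+\epsilon$ with $O(\gamma^{-2})$ calls. For $\Delta\le 1/2-\alpha$ and $\epsilon\le\gamma$ we reach error $\Delta+\alpha-\gamma+\epsilon$ with $O(1/(\gamma\epsilon))$ calls. We prove matching lower bounds on both the error and the number of calls.

The same algorithm also uses an optimal number of examples. Suppose that the weak hypotheses have VC dimension $d$ and, as in earlier work on sample complexity, that the weak learner can be run on an empirical distribution. Then $O(d/\gamma^2)$ examples suffice when $\epsilon=\Theta(\gamma)$, and this many are necessary. For a weak learner that recovers a $\rho$ fraction of the best correlation, this gives excess error $\epsilon$ from $O(d/(\rho\epsilon)^2)$ examples in time polynomial in all parameters. The best earlier polynomial-time bound on the total number of examples was $\tilde O(d/(\rho\epsilon)^3)$ (Ghai and Singh, 2024, 2025). The algorithms of da Cunha *et al.* (2025, 2026) use a nearly optimal number of examples but are not polynomial in all parameters.

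## 1 Introduction

Boosting, which originates with Schapire [23], turns a learner that barely beats random guessing into an accurate one. In the agnostic model of Haussler [14] and Kearns, Schapire and Sellie [19] the labels are arbitrary. Accuracy is then measured against $\Delta$, the smallest error of a function in a concept class $C$.

The study of agnostic boosting began with Ben-David, Long and Mansour [4] and Gavinsky [11]. Kalai, Mansour and Verbin [18] introduced $(\alpha,\gamma)$-weak agnostic learners, which must achieve error $1/2-\gamma$ if $\Delta\le 1/2-\alpha$. They boosted such learners to error $\Delta+\alpha+\epsilon$ by reweighting the domain. Feldman [9] and Kalai and Kanade [17] found that it is enough to randomize the labels, so that the weak learner has to work for only one marginal distribution. The main theorem of [9] obtains error $\Delta+\alpha+\epsilon$ in this way with $O(\gamma^{-2})$ calls to the weak learner.

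To our knowledge, this error has not since been improved for distribution-specific weak learners, and the trade-off between error and calls has not been determined. Later work has concentrated on the number of examples [12, 13, 8, 7]. It has left a gap between the polynomial-time algorithms and those that use a nearly optimal number of examples.

### 1.1 Our Results

Our main result lowers the excess error from $\alpha$ to $\alpha-\gamma$.

**Theorem 1.1** *There is an algorithm* `TBoost` *with the following property. Let $\mathcal A$ be an $(\alpha,\gamma)$-weak agnostic learner for $C$ over $D$ with running time $T$, and let $0<\epsilon\le\gamma$. For every target distribution with marginal $D$, with probability at least $1-\delta$, the output of* `TBoost` *has error at most*
$$\Delta+\alpha-\gamma+\epsilon\qquad\text{if }\Delta\le 1/2-\alpha,$$
*and at most $1/2+\epsilon$ otherwise. The algorithm makes $O(1/(\gamma\epsilon))$ calls to $\mathcal A$, all with marginal $D$, and runs in time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$. Its output is a threshold of an unweighted sum of weak hypotheses.*

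The algorithm does not need to know $\Delta$. With $\epsilon=\gamma/100$ it makes $O(\gamma^{-2})$ calls, as in [9], and has error $\Delta+\alpha-0.99\gamma$. The improvement holds for every $\Delta$ at which the bound of [9] is better than random guessing. For larger $\Delta$, no black-box relabeling algorithm beats random guessing (Remark 4.3). In Section 3.1 we also improve the distribution-independent bound $\frac{\Delta}{1-2\alpha}+\epsilon$ of [9] to $\frac{1-2\gamma}{1-2\alpha}\Delta+\epsilon$.

Our second result shows that all stages of boosting can share one small sample.

**Theorem 1.2** *In the setting of Theorem 1.1, let the hypotheses of $\mathcal A$ belong to a class $H$ of VC dimension $d\ge1$. Assume one of the following.*

1. *$\mathcal A$ is also $(\alpha,\gamma)$-weak over the empirical marginal of the sample, as is the case for a distribution-independent learner.*
2. *On an explicitly given distribution of examples, $\mathcal A$ returns a function of smallest error in $H$.*

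*Then a variant of* `TBoost` *uses $O((d+\log(1/\delta))/\epsilon^2)$ examples in total, makes $O(1/(\gamma\epsilon))$ calls, and runs in time $\mathrm{poly}(T,d,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, its error is at most $\Delta+\alpha-\gamma+\epsilon$ if $\Delta\le1/2-\alpha-\epsilon$, and at most $1/2+\epsilon$ otherwise.*

Recent papers use a multiplicative definition of weak learning. Call a learner *$(\rho,\epsilon_0)$-approximate* if its output has correlation at least $\rho(1-2\Delta)-\epsilon_0$ with the label, where $0<\rho\le1$.

**Corollary 1.3** *A distribution-independent $(\rho,\epsilon_0)$-approximate learner whose hypotheses have VC dimension $d$ can be boosted to error $\Delta+\epsilon_0/(2\rho)+\epsilon$. This takes $O((d+\log(1/\delta))/(\rho\epsilon)^2)$ examples, $O(1/(\rho\epsilon)^2)$ calls, and time polynomial in all parameters.*

Section 4 gives three matching lower bounds.

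- The excess error $\alpha-\gamma$ cannot be lowered for any $\Delta\le1/2-\alpha$ (Theorem 4.1).
- Every black-box relabeling algorithm needs $\Omega(1/(\gamma\epsilon))$ calls in the worst case, however it combines the weak hypotheses. This holds for $\gamma\le\alpha/2$ with $\alpha,\gamma$ below absolute constants (Theorem 4.2).
- For $d$ at least logarithmic in $\alpha/\gamma$, even excess error $3\alpha$ requires $\Omega(d/\gamma^2)$ examples (Theorem 4.4). So Theorem 1.2 is tight for $\epsilon=\Theta(\gamma)$ and constant $\delta$.

### 1.2 Techniques

Let $F_t$ be the sum of the first $t$ weak hypotheses. We keep the label of an example $(x,y)$ with a probability that is a ramp function of $\tau-yF_t(x)$, and otherwise replace it by a random sign. The offset $\tau$ is chosen so that a fraction $\mu$ of the labels is kept. We raise $\mu$ whenever the weak learner fails, so it never much exceeds $2(\Delta+\alpha)$. There are no balancing steps of the kind used in [9, 17].

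If there were no optimization error, some threshold of $F_t$ would have error at most $\mu/2-\gamma t/\tau$. Since $\tau$ is at most about $t$, this explains the bound $\Delta+\alpha-\gamma$. A standard regret bound would need order $\epsilon^{-2}$ stages to approach it.

The faster rate comes from a cancellation. An example contributes to the second-order term of our potential only until about $(t-\tau)/2$ weak hypotheses have erred on it. That term is therefore of order $\gamma(t-\tau)$. But the ideal bound has slack of the same order when $\tau<t$, and the slack pays for it.

We keep some of the slack, so that the guarantee survives an additive perturbation of the hinge loss of $F_t/t$. This function lies in the convex hull of $H$. Hence the cost of generalization does not grow with the number of stages.

For the lower bound on calls we build a weak learner that slowly leaks a hidden function $w$. The leaks are valid answers for as long as the boosting algorithm knows little about $w$. Yet even full knowledge of $w$ does not help to predict the label.

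### 1.3 Related Work

The table lists bounds for excess error $O(\epsilon)$ when $\epsilon_0=O(\rho\epsilon)$ and the confidence is constant. The first two rows are as compiled in [12]. Logarithmic factors are omitted in all rows but the last, and $d$ stands for $\log|H|$ in bounds stated for finite classes.

| | Examples | Calls |
|---|---|---|
| Kalai and Kanade [17] | $d/(\rho\epsilon)^4$ | $1/(\rho\epsilon)^2$ |
| Brukhim *et al.* [6] | $d/(\rho^4\epsilon^6)$ | $1/(\rho\epsilon)^2$ |
| Ghai and Singh [12] | $d/(\rho\epsilon)^3$ | $d/(\rho\epsilon)^2$ |
| Ghai and Singh [13] | $d/(\rho\epsilon)^2$ labeled and $d/(\rho\epsilon)^3$ unlabeled | $d/(\rho\epsilon)^2$ |
| da Cunha *et al.* [8] | $d/(\rho\epsilon)^2$ | exponential in the sample size |
| da Cunha *et al.* [7] | $d/(\rho\epsilon)^2$ | exponential in the weak learner's sample size |
| Corollary 1.3 | $O(d/(\rho\epsilon)^2)$ | $O(1/(\rho\epsilon)^2)$ |

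The algorithms of [6, 12, 13, 8, 7] all run the weak learner on empirical distributions. Those of [8, 7] have two properties that ours lacks: they tolerate large $\epsilon_0$, and their bounds improve when $\Delta$ is small. A sample lower bound that is tight up to logarithmic factors appears in [8]. Theorem 4.4 follows the approach of that paper and of Larsen and Ritzert [21].

Several of our ingredients are known.

- The passage from dense measures to relabeled distributions (Lemma 2.1) is from [9, Section 4].
- Ramp measures and the randomized rounding of a vote come from the hard-core constructions of Impagliazzo [16] and Holenstein [15]. Barak, Hardt and Kale [3] maintain the density by projections.
- The duality between dense measures and the hinge loss underlies soft-margin boosting [25, 24].
- Brukhim *et al.* [6] also avoid balancing and round an average of weak hypotheses. They prove generalization by sample compression, whereas we use the convex hull argument of Koltchinskii and Panchenko [20].

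Freund [10] proved that PAC boosting needs $\Omega(\gamma^{-2})$ calls, and our use of noisy weak hypotheses follows his idea. That bound can be circumvented under assumptions on $H$ [1] or on $C$ [22]. Like Freund's bound, Theorem 4.2 concerns algorithms that make no such assumptions.

## 2 Preliminaries

The domain $X$ is finite, but none of our upper bounds depends on its size. Boolean functions take values in $\{-1,1\}$. We set $\mathrm{sign}(0)=1$ and $s_+=\max\{s,0\}$, and write $\langle\phi,\psi\rangle_D=\mathbf E_D[\phi\psi]$. In expectations over examples $(x,y)$ we omit the arguments of functions.

### 2.1 Agnostic Learning

For a distribution $A$ over $X\times\{-1,1\}$ and a Boolean $h$, let $\Delta(A,h)=\Pr_A[h\ne y]$. The *correlation* of $h$ is $\mathbf E_A[yh]=1-2\Delta(A,h)$. Let $\Delta(A,C)=\min_{c\in C}\Delta(A,c)$. For the target distribution we abbreviate this to $\Delta$.

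Let $0<\gamma\le\alpha\le1/2$. An algorithm is an *$(\alpha,\gamma)$-weak agnostic learner for $C$ over $D$* if it outputs a Boolean $g$ with $\Delta(A,g)\le1/2-\gamma$ when given examples from any $A$ with marginal $D$ and $\Delta(A,C)\le1/2-\alpha$. It may fail with a probability that is given as input. We set this probability to a small constant times $\delta$ divided by the number of calls. The bound $T$ covers running the learner with this confidence on any input, and also evaluating its hypothesis.

### 2.2 Measures and Uniform Convergence

A *measure* is a function $M:X\times\{-1,1\}\to[0,1]$. Its *density* under $A$ is $\mathbf E_A[M]$. A *$(\mu^*,\gamma)$-oracle for $A$* receives a measure $M$ and returns a Boolean $g$. If the density of $M$ is at least $\mu^*$, then $g$ must satisfy $\mathbf E_A[Myg]\ge2\gamma$.

**Lemma 2.1 ([9])** *An $(\alpha,\gamma)$-weak agnostic learner for $C$ over the marginal of $A$ gives a $(2\Delta(A,C)+2\alpha,\gamma)$-oracle for $A$.*

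**Proof:** Draw $(x,y)$ from $A$. Keep $y$ with probability $M(x,y)$ and otherwise replace it by a uniform sign. The marginal is unchanged, and a Boolean $h$ has correlation $\mathbf E_A[Myh]$ with the new label. For the best $c\in C$,
$$\mathbf E_A[Myc]=\mathbf E_A[M]-2\mathbf E_A[M\mathbf 1_{c\ne y}]\ge\mathbf E_A[M]-2\Delta(A,C).$$
At the stated density this is at least $2\alpha$, so the weak learner returns a function of correlation at least $2\gamma$. □

We use the following standard facts (see [5, Section 3]).

- For a bounded class of functions and a sample of size $m$, with probability $1-\delta$ all empirical means are within $2\mathcal R+O(\sqrt{\log(2/\delta)/m})$ of their expectations. Here $\mathcal R$ is the Rademacher average of the class.
- A class of VC dimension $d\ge1$ has $\mathcal R=O(\sqrt{d/m})$.
- Taking the convex hull, or composing with a 1-Lipschitz function, does not increase $\mathcal R$.

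In particular, $O(\xi^{-2}\log(2/\delta))$ samples estimate the probabilities, or the errors, of all thresholds of a fixed real function within $\xi$.

**Lemma 2.2** *Let $H$ have VC dimension $d\ge1$. For a sample $S$ from $A$ of suitable size $O((d+\log(1/\delta))/\xi^2)$, with probability $1-\delta$,*
$$\big|\mathbf E_S[(\theta-yv)_+]-\mathbf E_A[(\theta-yv)_+]\big|\le\xi\qquad\text{for all }v\in\mathrm{conv}(H),\ \theta\ge0.$$

**Proof:** For $\theta\ge1$ the left side does not depend on $\theta$, so it is enough to treat $\theta\in[0,1]$. The functions $-yv$ have Rademacher average $O(\sqrt{d/m})$. Adding a constant from $[0,1]$ increases it by at most $1/\sqrt m$. The map $s\mapsto s_+$ is 1-Lipschitz, and the resulting values lie in $[0,2]$. □

## 3 Agnostic Boosting

We begin with the rounding step, which converts hinge loss into classification error.

**Lemma 3.1** *Let $F$ be a sum of $t$ Boolean functions and let $\tau>0$. For some integer $s\in[-t,t+1]$,*
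$$\Delta(A,\mathrm{sign}(F-s))\le\frac{\mathbf E_A[(\tau-yF)_+]}{2\tau}.$$

**Proof:** Let $s$ be uniform in $[-\tau,\tau]$. Then $\mathrm{sign}(F(x)-s)\ne y$ with probability $\min\{1,(\tau-yF(x))_+/(2\tau)\}$. So some real $s$ satisfies the bound. Since $F$ takes integer values in $[-t,t]$, an integer in $[-t,t+1]$ defines the same classifier. □

Fix $b\in(0,1]$. Define the ramp $\pi$ and the associated measures by
$$\pi(s)=\min\{1,\,b s_+/2\},\qquad M_{F,\tau}(x,y)=\pi(\tau-yF(x)).$$
The measure $M_{F,\tau}$ is pointwise nondecreasing in $\tau$, and its density runs continuously from $0$ to $1$. The next lemma is the core of the analysis.

**Lemma 3.2** *Let $0<\xi\le b/8$, $N=\lceil12/(b\xi)\rceil$ and $0<\mu_0\le\dots\le\mu_N<1$. Let $g_1,\dots,g_N$ be Boolean, and put $F_0=0$ and $F_t=g_1+\dots+g_t$. For each $t$ let $\tau_t$ be such that $M_t=M_{F_t,\tau_t}$ has density $\mu_t$. Suppose that $\mathbf E_A[M_tyg_{t+1}]\ge b$ for all $0\le t<N$. Then for some $1\le t\le N$ we have $\tau_t>0$ and*
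$$\mathbf E_A[(\tau_t-yF_t)_+]+\xi t\le(\mu_N-b+2\xi)\,\tau_t.\tag{1}$$

**Proof:** Let $R(s)=\int_{-\infty}^s\pi(r)\,dr$. This function is convex and nonnegative, and $R(s)\ge s_+-1/b$. Its derivative is $(b/2)$-Lipschitz and is constant on $[2/b,\infty)$. Hence for $e\in\{0,2\}$,
$$R(s+e)\le R(s)+e\,\pi(s)+\tfrac b2\,e\,\mathbf 1_{s<2/b}.\tag{2}$$
Our potential is
$$\Psi_t=\min_{\tau\in\mathbb R}\big(\mathbf E_A[R(\tau-yF_t)]-\mu_t\tau\big).$$
The function being minimized is convex and its derivative vanishes at $\tau_t$, so the minimum is attained there. Taking $\tau=0$ shows that $\Psi_0\le0$. Also, $\Psi_t\le0$ implies $\tau_t\ge0$, because $R\ge0$.

Define
$$e_t=1-yg_t,\qquad L_t=e_1+\dots+e_t=t-yF_t,\qquad\lambda_t=t+2/b-\tau_t.$$
Then $\tau_t-yF_t<2/b$ if and only if $L_t<\lambda_t$. We have $\lambda_t>0$, since otherwise $M_t\equiv1$.

*One stage.* Suppose that $\Psi_t\le0$, so that $\tau_t\ge0$. We bound $\Psi_{t+1}$ by the value at $\tau=\tau_t+1$. Using $\mu_{t+1}\ge\mu_t$, then (2), and then $\mathbf E_A[M_te_{t+1}]\le\mu_t-b$, we get
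$$
\begin{aligned}
\Psi_{t+1}&\le\mathbf E_A[R(\tau_t-yF_t+e_{t+1})]-\mu_t(\tau_t+1)\\
&\le\Psi_t-b+\tfrac b2\,\mathbf E_A[e_{t+1}\mathbf 1_{L_t<\lambda_t}].
\end{aligned}\tag{3}
$$
Since $e_{t+1}\le2$, this gives $\Psi_{t+1}\le\Psi_t\le0$. By induction, (3) holds for all $t<N$, and $\tau_t\ge0$ for all $t\le N$.

*Summing the stages.* For $t\ge1$ let $\Lambda_t=\max_{i<t}\lambda_i$. For every example,
$$\sum_{i<t}e_{i+1}\mathbf 1_{L_i<\lambda_i}\le\Lambda_t+2.$$
Indeed, if $j<t$ is the last index with $L_j<\lambda_j$, the sum is at most $L_{j+1}<\lambda_j+2$. If there is no such index, the sum is zero. Summing (3) now gives $\Psi_t\le-bt+b\Lambda_t/2+b$. Therefore
$$\mathbf E_A[(\tau_t-yF_t)_+]\le\Psi_t+\mu_t\tau_t+\tfrac1b\le\mu_N\tau_t-bt+\tfrac b2\Lambda_t+b+\tfrac1b.$$
From $t=\tau_t+\lambda_t-2/b$ and $b-2\xi\ge3b/4$ we obtain
$$(b-2\xi)t\ge(b-2\xi)\tau_t+\tfrac{3b}4\lambda_t-2.$$
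The last two inequalities and $b+2+1/b\le4/b$ give
$$\mathbf E_A[(\tau_t-yF_t)_+]+\xi t\le(\mu_N-b+2\xi)\tau_t+\Big[\tfrac b2\Lambda_t-\tfrac{3b}4\lambda_t-\xi t+\tfrac4b\Big].$$

*Choosing $t$.* If $\lambda_t\ge16/b^2$ for some $t\le N$, take the first such $t$. It is positive because $\lambda_0\le2/b$. Then $\Lambda_t\le\lambda_t$, and the bracket is at most $-b\lambda_t/4+4/b\le0$. Otherwise take $t=N$, for which the bracket is at most $8/b-\xi N+4/b\le0$.

In both cases (1) holds. Its left side is positive and $\tau_t\ge0$, so $\tau_t>0$. □

We now describe `TBoost`. It is given an oracle and parameters $0<\epsilon\le\gamma\le1/2$. It sets
$$\xi=1/\lceil6/\epsilon\rceil,\qquad b=2\gamma-3\xi,\qquad N=\lceil12/(b\xi)\rceil.$$
Since $\xi\le\gamma/6$, we have $3\gamma/2\le b\le1$, $\xi\le b/8$ and $N=O(1/(\gamma\epsilon))$. It starts with $t=0$, $F_0=0$ and $\mu=\xi$, and repeats the following while $t<N$ and $\mu<1$.

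1. Find $\tau$ such that the density of $M=M_{F_t,\tau}$ is within $\xi$ of $\mu$.
2. Obtain $g$ by calling the oracle on $M$, and estimate $\mathbf E_A[Myg]$ within $\xi$.
3. If the estimate is at least $2\gamma-\xi$, *accept*: set $g_{t+1}=g$, $F_{t+1}=F_t+g$ and $\mu_t=\mu$, and increase $t$ by one. Otherwise *reject*: increase $\mu$ by $\xi$.

After the loop it obtains $g_0$ by calling the oracle on $M\equiv1$. The candidates are $g_0$, the two constants, and all functions $\mathrm{sign}(F_i-s)$ with $1\le i\le t$ and integer $s\in[-i,i+1]$. It estimates their errors within $\xi$ and outputs the candidate with the smallest estimate.

**Theorem 3.3** `TBoost` *makes $O(1/(\gamma\epsilon))$ oracle calls and runs in polynomial time. With probability $1-\delta$, its error is at most $1/2+\epsilon$, and is at most $\mu^*/2-\gamma+\epsilon$ if it is given a $(\mu^*,\gamma)$-oracle for $A$ with $0<\mu^*\le1$. It does not need to know $\mu^*$.*

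**Proof:** There are at most $N$ acceptances and $1/\xi$ rejections, which bounds the number of calls. To implement Step 1, note that the density of $M_{F,\tau}$ equals $\int_0^1\Pr_A[yF<\tau-2r/b]\,dr$. A fresh sample therefore estimates it within $\xi$ for all $\tau$ at once. The empirical density is continuous and piecewise linear in $\tau$, and we choose a $\tau$ where it equals $\mu$.

The other estimates also use fresh samples. Samples of size $O(\xi^{-2}\log(N/\delta))$ make all estimates and oracle answers correct with probability $1-\delta$. Assume that they are. One of the constants has error at most $1/2$, which gives the first bound.

A rejection implies $\mathbf E_A[Myg]<2\gamma$. Then $M$ has density below $\mu^*$, and so $\mu<\mu^*+\xi$ before the increase. Thus at all times
$$\mu<\mu^*+2\xi.\tag{4}$$

Suppose that the loop ends with $\mu=1$. Since $\mu^*\le1$, the function $g_0$ has error at most $1/2-\gamma$. By (4) this is less than $\mu^*/2-\gamma+\xi$.

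Otherwise the loop ends with $t=N$, and we put $\mu_N=\mu_{N-1}$. Let $M_i=M_{F_i,\tau_i}$ have density exactly $\mu_i$, and let $M$ be the measure on which $g_{i+1}$ was accepted. One of these two measures dominates the other pointwise, so $\mathbf E_A|M-M_i|\le\xi$. Hence
$$\mathbf E_A[M_iyg_{i+1}]\ge\mathbf E_A[Myg_{i+1}]-\xi\ge2\gamma-3\xi=b.$$
By Lemmas 3.2 and 3.1 and by (4), some candidate has error at most
$$(\mu_N-b+2\xi)/2\le\mu^*/2-\gamma+3.5\,\xi.\tag{5}$$
In either case the final selection adds at most $2\xi$, and $5.5\,\xi\le\epsilon$. □

**Proof of Theorem 1.1:** By Lemma 2.1, $\mathcal A$ gives a $(\mu^*,\gamma)$-oracle with $\mu^*=2(\Delta+\alpha)$, and all its calls have marginal $D$. We have $\mu^*\le1$ exactly when $\Delta\le1/2-\alpha$. Apply Theorem 3.3. □

### 3.1 Relation to Distribution Independent Boosting

If the weak learner works for every marginal, a measure can be used to reweight the examples. This sharpens Theorem 3.5 of [9] by a factor of $1-2\gamma$.

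**Theorem 3.4** *Let $\alpha<1/2$. Given a distribution-independent $(\alpha,\gamma)$-weak agnostic learner and a target with $\Delta\le1/2-\alpha$, one can achieve error $\frac{1-2\gamma}{1-2\alpha}\Delta+\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(T,1/\gamma,1/\epsilon,\log(1/\delta))$.*

**Proof:** Let $\nu_0=2\Delta/(1-2\alpha)\le1$, and let $M$ have density at least $\nu$, where $\nu\ge\nu_0$ and $\nu>0$. Under the distribution proportional to $M\cdot A$, the best concept has error at most $\Delta/\nu\le1/2-\alpha$. On this distribution the weak learner returns $g$ with $\mathbf E_A[Myg]\ge2\gamma\nu$. We generate its examples by rejection sampling, cut off after a number of trials that suffices with high probability at density $\nu$. If the cutoff is reached we return a constant. This gives a $(\nu,\gamma\nu)$-oracle.

Let $k=\lceil2/\epsilon\rceil$. For each $\nu\in\{1/k,2/k,\dots,1\}$, run `TBoost` with advantage $\gamma\nu$ and accuracy $\min\{\gamma\nu,\epsilon/4\}$. The run with the smallest $\nu\ge\nu_0$ has error at most
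$$\nu(1/2-\gamma)+\epsilon/4\le\nu_0(1/2-\gamma)+\epsilon/2.$$
Estimate the errors of the $k$ outputs within $\epsilon/4$ and return the best. □

### 3.2 Applications to Sample Complexity

The term $\xi t$ in (1) now pays for generalization.

**Proof of Theorem 1.2:** Let $\xi=1/\lceil12/\epsilon\rceil$ and $\gamma'=\gamma-\xi$. Draw a sample $S$ of size $O((d+\log(1/\delta))/\xi^2)$ and identify it with its empirical distribution. Run the loop of `TBoost` on $S$ with advantage $\gamma'$ and accuracy $\epsilon/2\le\gamma'$. The loop uses this same value of $\xi$. All expectations are computed exactly and the weak learner receives relabelings of $S$, so no further examples are needed.

If the loop ends with $N$ acceptances, Lemma 3.2 applies over $S$. Find an index $t$ with $\tau_t>0$ that satisfies (1) over $S$, and take the thresholds of $F_t$ as candidates. These include both constants. If the loop ends with $\mu=1$, take only the constants. Estimate the errors of all candidates within $\xi$ from $O(\xi^{-2}\log(2/\delta))$ fresh examples and output the best. The resource bounds and the error bound $1/2+\epsilon$ follow.

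Now let $\Delta\le1/2-\alpha-\epsilon$. With probability $1-\delta/2$, the conclusion of Lemma 2.2 holds and $\Delta(S,C)\le\Delta+\xi$. The latter is Hoeffding's inequality for the best concept. We claim that the weak learner then gives a $(\mu^*,\gamma')$-oracle for $S$, where
$$\mu^*=2(\Delta+\alpha+\xi).$$

Under assumption 1 the claim is Lemma 2.1.

Under assumption 2, let $\nu=2(\Delta+\alpha)$. By Lemma 2.1, for every measure $M$ of density $\nu$ under $A$ there is $g\in H$ with $\mathbf E_A[Myg]\ge2\gamma$. By the minimax theorem, a single $v\in\mathrm{conv}(H)$ satisfies $\mathbf E_A[Myv]\ge2\gamma$ for all such $M$. Let $\theta$ be a $\nu$-quantile of $yv$. Choose $M$ of density $\nu$ that equals $1$ where $yv<\theta$ and $0$ where $yv>\theta$. This choice gives
$$\nu\theta-\mathbf E_A[(\theta-yv)_+]\ge2\gamma,$$
and in particular $\theta>0$. Every measure $M$ satisfies $Myv\ge M\theta-(\theta-yv)_+$ pointwise. So if $\mathbf E_S[M]\ge\mu^*\ge\nu$, then
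$$\mathbf E_S[Myv]\ge\nu\theta-\mathbf E_S[(\theta-yv)_+]\ge2\gamma-\xi\ge2\gamma'.$$
The best function in $H$ does at least as well as $v$, which proves the claim.

By (4), we have $\mu<\mu^*+2\xi\le1-2\epsilon+4\xi<1$ throughout. So the loop ends with $N$ acceptances. Apply Lemma 2.2 to $F_t/t$ and $\tau_t/t$, and then use (1):
$$\mathbf E_A[(\tau_t-yF_t)_+]\le\mathbf E_S[(\tau_t-yF_t)_+]+\xi t\le(\mu_N-b+2\xi)\tau_t.$$
By Lemma 3.1 and the calculation in (5), some threshold of $F_t$ has error under $A$ at most
$$\mu^*/2-\gamma'+3.5\,\xi=\Delta+\alpha-\gamma+5.5\,\xi.$$
The final selection adds at most $2\xi$, and $7.5\,\xi\le\epsilon$. □

**Proof of Corollary 1.3:** Put $\gamma=\rho\epsilon/3$ and $\alpha=\epsilon/3+\epsilon_0/(2\rho)$. If $\alpha>1/2$, it is enough to output the empirically better constant. Otherwise the learner is $(\alpha,\gamma)$-weak, because $2\rho\alpha-\epsilon_0=2\gamma$. Apply Theorem 1.2 with accuracy $\gamma$. In both cases of that theorem the error is at most $\Delta+\alpha+2\gamma\le\Delta+\epsilon_0/(2\rho)+\epsilon$. □

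## 4 Lower Bounds

In Sections 4.1 and 4.2 the marginal is the uniform distribution $U$ on $X=\{0,1\}^n$, and the labels are given by a function $f$. The other parameters are fixed as $n\to\infty$. An algorithm may see $2^{o(n)}$ labeled points, through random examples or membership queries, and may use unlimited computation.

### 4.1 The Error

**Theorem 4.1** *Let $0<\gamma\le\alpha\le1/2$ and $0\le\Delta_0\le1/2-\alpha$. There is a class $C$ that has an $(\alpha,\gamma)$-weak agnostic learner over $U$ using no examples, and for which the following holds. For every algorithm there is a target with $\Delta=\Delta_0\pm o(1)$ on which its error is at least $\Delta+\alpha-\gamma-o(1)$ with probability $1-o(1)$.*

**Proof:** Let $C$ consist of all $c$ with $\Pr_U[c=-1]\le\alpha-\gamma$. For any labels, the constant $1$ has error at most $\Delta(A,C)+\alpha-\gamma$. So outputting it is an $(\alpha,\gamma)$-weak learner.

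Let $f(x)=-1$ independently with probability $\Delta_0+\alpha-\gamma\le1/2$. Then $\Delta=\Delta_0\pm o(1)$ with probability $1-o(1)$. Given everything the algorithm has seen, the unseen labels are independent, and each is mispredicted with probability at least $\Delta_0+\alpha-\gamma$. Hoeffding's inequality and averaging over $f$ finish the proof. □

### 4.2 The Number of Calls

A *black-box relabeling algorithm* is not told $C$. In each call it specifies an arbitrary rule $r:X\times\{-1,1\}\to[-1,1]$. The weak learner is run on fresh examples in which each label $y$ is replaced by a random sign of mean $r(x,y)$. The algorithm receives the full truth table of the weak hypothesis, and at the end it may output any Boolean function. The algorithm of Theorem 1.1 and those of [9, 17] have this form.

**Theorem 4.2** *Let $\alpha\le1/8$ and $0<\epsilon\le\gamma\le\min\{\alpha/2,1/320\}$. Consider a black-box relabeling algorithm that makes at most $Q\le10^{-8}/(\gamma\epsilon)$ calls. For large $n$ there are a class $C$, an $(\alpha,\gamma)$-weak agnostic learner for $C$ over $U$, and a target with $\Delta\le1/4$, on which the algorithm has error greater than $\Delta+\alpha-\gamma+\epsilon$ with probability more than $1/2$.*

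**Proof:** Set
$$p=\alpha-\gamma+2\epsilon,\qquad q=\frac{\epsilon}{2\gamma},\qquad\kappa=160\gamma,\qquad\zeta=\frac\epsilon{12}.$$
Then $p\le1/4$, $p\le3(\alpha-\gamma)$ and $q,\kappa\le1/2$. All inner products below are over $U$.

*The instance.* Make the following choices independently for each $x$.

- The value $w(x)$ is a uniform sign.
- If $w(x)=-1$ then $f(x)=1$. Otherwise $f(x)$ is a uniform sign.
- If $f(x)=1$ then $c(x)=1$. Otherwise $c(x)=-1$ with probability $4p$.

Let $C=\{c\}$. At each point $c\ne f$ with probability $1/4-p$. A *leak* is a random Boolean function $g$ with $g(x)=-1$ with probability $q(1+\kappa w(x))$, independently for each $x$.

*The weak learner.* Let $\psi(x)$ be the mean of the label it receives at $x$. It draws a fresh leak $g$ and estimates $\langle\psi,1\rangle$, $\langle\psi,g\rangle$ and $\langle\psi,c\rangle$ within $\zeta$ from its examples. It then applies the first of these rules that fits.

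- Output $1$ if the estimate for $c$ is below $2\alpha-\zeta$ or the estimate for $1$ is at least $2\gamma+\zeta$.
- Output $g$ if its estimate is at least $2\gamma+\zeta$.
- Output $c$.

For every $w$ and $c$ this is an $(\alpha,\gamma)$-weak learner. We let it use enough examples that all estimates in $Q$ calls are accurate with probability $0.99$. With accurate estimates it outputs $c$ only if
$$\langle\psi,c\rangle\ge2\alpha-2\zeta,\qquad\langle\psi,1\rangle\le2\gamma+2\zeta,\qquad\langle\psi,g\rangle\le2\gamma+2\zeta.\tag{6}$$

*The leaks reveal little.* Draw the leaks $g_1,\dots,g_Q$ in advance, and let
$$u_i(x)=\mathbf E[w(x)\mid g_1(x),\dots,g_i(x)].$$
Then $\mathbf E[u_i(x)]=0$, and $\mathbf E|u_i(x)|$ is the total variation distance between the laws of $(g_1(x),\dots,g_i(x))$ under $w(x)=1$ and under $w(x)=-1$. For one leak the KL divergence is at most the $\chi^2$ divergence, which is
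$$\frac{(2q\kappa)^2}{q(1-\kappa)(1-q(1-\kappa))}\le16q\kappa^2.$$
Pinsker's inequality gives $\mathbf E|u_i(x)|\le\sqrt{8Qq\kappa^2}=320\sqrt{Q\gamma\epsilon}\le0.032$. The points are independent, so with probability $1-o(1)$,
$$|\mathbf E_U[u_i]|\le\zeta\ \text{ and }\ \mathbf E_U|u_i|\le\tfrac1{25}\ \text{ for all }i\le Q,\qquad\Delta\le\tfrac14-p+\zeta.\tag{7}$$

*Removing adaptivity.* Fix the coins of the algorithm. A *transcript* lists the labeled points it sees and says, for each call, whether the answer is $1$ or the leak. There are $\exp(2^{o(n)})$ transcripts. For a fixed transcript, simulate the algorithm with the answers the transcript prescribes, using arbitrary defaults if the simulation is undefined. Its $i$-th rule $r_i$ is then a function of $g_1,\dots,g_{i-1}$, and its output is a function of $g_1,\dots,g_Q$.

Let $\psi_i(x)=r_i(x,f(x))$. Given $g_1,\dots,g_{i-1}$, the tuples $(w,f,c,g_i)(x)$ are independent across $x$. By Hoeffding's inequality, each of $\langle\psi_i,1\rangle$, $\langle\psi_i,c\rangle$ and $\langle\psi_i,g_i\rangle$ is within $\zeta$ of its conditional mean, except with probability $\exp(-\Omega(\zeta^22^n))$. The same holds for the error of the output given all the leaks. A union bound makes these statements true for all transcripts and all $i$ with probability $1-o(1)$. Assume that they hold, that (7) holds, and that the weak learner's estimates are accurate.

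*The answer is never $c$.* Suppose that call $i$ is the first one answered by $c$. Up to this call the execution follows some transcript. Write $u=u_{i-1}$ and $r_\pm(x)=r_i(x,\pm1)$. Let $m_1,m_c,m_g,m_w$ be the conditional means, for this fixed transcript, of the inner products of $\psi_i$ with $1,c,g_i,w$. By (6),
$$m_c\ge2\alpha-3\zeta,\qquad m_1\le2\gamma+3\zeta,\qquad m_g\le2\gamma+3\zeta.\tag{8}$$
Given the earlier leaks, $f(x)=-1$ has probability $(1+u(x))/4$ and $c(x)=-1$ has probability $p(1+u(x))$. Put $z=\mathbf E_U[r_-(1+u)]$, so that $|z|\le1+\zeta$. Direct calculation gives
$$
\begin{aligned}
m_1&=\tfrac14\mathbf E_U[r_+(3-u)]+\tfrac z4, &\qquad m_c&=m_1-2pz,\\
m_w&=\tfrac14\mathbf E_U[r_+(3u-1)]+\tfrac z4, &\qquad m_g&=(1-2q)m_1-2q\kappa\,m_w.
\end{aligned}
$$

By (8) and $\epsilon\le\alpha-\gamma$,
$$-2pz=m_c-m_1\ge2(\alpha-\gamma)-\epsilon/2\ge\tfrac32(\alpha-\gamma)\ge p/2,$$
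so $z\le-1/4$. Next,
$$m_1=m_c+2pz\ge2\alpha-3\zeta-2p(1+\zeta)\ge2\gamma-4.5\,\epsilon.$$
Together with (8) this gives $|m_1|\le3\gamma$. The formulas for $m_1$ and $m_w$ then yield
$$3m_w=z-m_1+2\mathbf E_U[r_+u]\le-\tfrac14+3\gamma+\tfrac2{25}\le-\tfrac3{20}.$$
Finally, $2q=\epsilon/\gamma$ and $2q\kappa=160\epsilon$, so
$$m_g=m_1-2qm_1-2q\kappa\,m_w\ge(2\gamma-4.5\,\epsilon)-3\epsilon+8\epsilon>2\gamma+3\zeta.$$
This contradicts (8).

*The error.* The whole execution therefore follows a transcript. Given all the leaks, $f(x)=-1$ with probability $(1+u_Q(x))/4\le1/2$. Any prediction at $x$ is wrong with at least this probability. So the output has error at least $1/4-2\zeta$. By (7) this exceeds $\Delta$ by at least $p-3\zeta>\alpha-\gamma+\epsilon$.

The events we assumed have probability at least $0.99-o(1)$. Averaging fixes $w$, $f$ and $c$ as required. □

**Remark 4.3** *The condition $\Delta\le1/2-\alpha$ in Theorem 1.1 is necessary. Fix $\Delta_0\in(1/2-\alpha,1/2]$ and $\zeta>0$ with $3\zeta<2\alpha-(1-2\Delta_0)$. Let $c$ be uniformly random, and obtain $f$ by flipping each value of $c$ with probability $\Delta_0$. The weak learner estimates $\langle\psi,c\rangle$ within $\zeta$. It outputs $c$ if the estimate is at least $2\alpha-\zeta$, and $1$ otherwise. Every fixed rule has $\mathbf E\langle\psi,c\rangle\le1-2\Delta_0$. By the union bound over transcripts used above, with high probability all answers are $1$ and the output has error $1/2-o(1)$.*

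### 4.3 The Number of Examples

We use the following lower bound [2, Theorem 5.2]. For $\epsilon,\delta<1/64$, agnostic learning of a class of VC dimension $K$ to excess error $\epsilon$ with confidence $1-\delta$ needs $\Omega(K/\epsilon^2)$ examples.

**Theorem 4.4** *There is a constant $c_0$ such that the following holds whenever $0<\gamma<\alpha\le1/200$ and $d\ge c_0\log(2\alpha/\gamma)$. There are classes $C$ and $H$, with $H$ of VC dimension at most $d$, such that minimizing empirical error over $H$ is a distribution-independent $(\alpha,\gamma)$-weak agnostic learner for $C$. Every algorithm that achieves error $\Delta+3\alpha$ with probability $0.99$ on all targets uses $\Omega(d/\gamma^2)$ examples.*

**Proof:** Let $C$ be the class of all Boolean functions on $K$ points. By the cited bound it is enough to construct $H$ for some $K=\Omega(d\alpha^2/\gamma^2)$. If $\alpha<8\gamma$, take $K=d$ and $H=C$.

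Otherwise let the domain consist of $B=\lfloor d/8\rfloor$ blocks of $k=\lfloor(\alpha/(8\gamma))^2\rfloor$ points each. Fix $\psi\in\mathbb R^K$ with $\|\psi\|_1=1$, and let $g$ be a uniformly random Boolean function. Let $\psi_j$ be the restriction of $\psi$ to block $j$, and let $Z_j$ be the sum of $\psi(x)g(x)$ over that block.

The variable $Z_j$ is symmetric, with $\mathbf E[Z_j^2]=\|\psi_j\|_2^2$ and $\mathbf E[Z_j^4]\le3\|\psi_j\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$Z_j\ge\|\psi_j\|_2/2\ge\|\psi_j\|_1/(2\sqrt k).$$
The blocks are independent. So $\sum_x\psi(x)g(x)\ge1/(2\sqrt k)$ with probability at least $16^{-B}\ge2^{-d/2}$.

Let $H$ consist of $2^d$ independent random functions. The probability that none of them achieves this bound is at most $\exp(-2^{d/2})$. The $\ell_1$ unit sphere has a $1/(4\sqrt k)$-net in the $\ell_1$ norm of size at most $(1+8\sqrt k)^K\le\exp(dk^{3/2})$. For large $c_0$ we have $dk^{3/2}<2^{d/2}$. Hence some $H$ works for all points of the net, and it satisfies
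$$\max_{g\in H}\sum_x\psi(x)g(x)\ge\frac{\|\psi\|_1}{4\sqrt k}\qquad\text{for all }\psi\in\mathbb R^K.\tag{9}$$

For a distribution $A$, take $\psi(x)=A(x,1)-A(x,-1)$, so that $\|\psi\|_1=1-2\Delta(A,C)$. If this is at least $2\alpha$, then by (9) some $g\in H$ has correlation at least $4\gamma$, that is, error at most $1/2-2\gamma$. Minimizing empirical error on a large enough sample then gives error at most $1/2-\gamma$. □

By (9), the same learner is $(\rho,\epsilon_0)$-approximate for $\rho=1/(4\sqrt k)$ and any $\epsilon_0>0$, while $K=\Omega(d/\rho^2)$. So for constant $\delta$, and $d$ at least a constant times $\log(2/\rho)$, the number of examples in Corollary 1.3 is also optimal up to a constant factor.

## 5 Conclusions

For $\Delta\le1/2-\alpha$, the excess error that can be guaranteed from an $(\alpha,\gamma)$-weak agnostic learner over a fixed marginal is exactly $\alpha-\gamma$. In the range of Theorem 4.2, coming within $\epsilon$ of it takes $\Theta(1/(\gamma\epsilon))$ calls. A thresholded unweighted vote attains both bounds. The same vote attains the optimal worst-case sample complexity in polynomial time.

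Three questions remain. Our bounds on calls and examples are worst-case over $\Delta$, and we have not determined how they improve when $\Delta$ is small. The sample lower bound does not match Theorem 1.2 when $\epsilon\ll\gamma$. Finally, for an arbitrary weak learner that works only on fresh examples with marginal exactly $D$, Theorem 1.1 applies, but we do not know whether examples can be shared between stages.
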